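\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Value of Limited Interaction\\ in Learning Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ Gaussian inputs, efficient learning of a single-index model of generative exponent $k\ge 3$ is believed to need $d^{k/2}$ samples. When the learner chooses its inputs freely, this barrier disappears. We determine what happens in between. The learner may draw each input from any adaptively chosen distribution whose density is at most $e^B$ times the Gaussian density. We show that a minibatch SGD with $O(d)$ bits of memory learns from $\widetilde O(d+(d/B)^{k/2})$ samples. We prove, unconditionally, that no one-pass learner with $O(d)$ bits improves on this by more than logarithmic factors, provided that the signal strength is below a constant. A statistical query lower bound of the same order holds with no restriction on memory. If the input distributions are fixed in advance, the optimal one-pass rate is instead $\widetilde\Theta(d\,(d/B)^{k/2-1})$. Interaction therefore saves a factor of $B$ until it reaches the information-theoretic limit at $B= d^{1-2/k}$.
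\end{abstract}

\section{Introduction}\label{sec:intro}
Single-index models are a standard testing ground for stochastic gradient descent (SGD) in high dimensions. A label $y$ depends on an input $x\in\bR^d$ only through $\ip{\theta^\star,x}$, and the task is to find $\theta^\star\in\bS^{d-1}$. When $x\sim\cN(0,I_d)$, the cost is governed by one integer. For online SGD this is the information exponent \cite{BGJ21}. For general efficient algorithms it is the generative exponent $k$: although $O(d)$ samples identify $\theta^\star$, statistical query and low-degree algorithms need $d^{k/2}$ \cite{DPLB24}.

Rajaraman and Han \cite{RH26} studied an SGD that chooses its own data. Their learner plays
\begin{equation}\label{eq:RH}
a_t=\sqrt{1-\sigma_t^2}\,\theta_t+\sigma_t Z_t,
\end{equation}
where $\theta_t$ is the current iterate and $Z_t$ is a random direction. For a class of monotone links they obtain the best known burn-in cost, which for $f(x)=x^p$ is a factor of $d$ below that of any non-interactive method. They also observe that $\sigma_t=1$ returns one to the i.i.d.\ theory, while for $\sigma_t$ bounded away from $1$ the information exponent no longer predicts the cost.

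These two theories describe opposite ends of one scale. After multiplication by $\sqrt d$, the Gaussian analogue of \eqref{eq:RH} is $\cN(\sqrt{d(1-\sigma_t^2)}\,\theta_t,\sigma_t^2I_d)$, whose relative entropy with respect to $\cN(0,I_d)$ is $d\log(1/\sigma_t)$. So the learner of \cite{RH26} exerts $\Omega(d)$ nats of control over each input, and the i.i.d.\ learner exerts none. A learner that selects its data from a pool, or must stay close to a reference policy, lies in between. We ask how many samples are needed with $B$ nats of control per input, how much of the saving is due to feedback, and whether SGD remains optimal when every way of using the control is allowed. This paper answers the three questions, up to logarithmic factors, for one-pass learners with nearly linear memory and noisy labels.

\paragraph{Notation.} Let $\gamma=\cN(0,I_d)$, let $\pi$ be the uniform distribution on $\bS^{d-1}$, and let $G\sim\cN(0,1)$. The orthonormal Hermite polynomials are $h_j$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_r$ for the Gaussian $L^r$ norm. Constants $c,C>0$ may change between lines. They depend only on $k$ in the lower bounds, and also on the link in the upper bounds. The dimension $d$ is sufficiently large, and $\widetilde O,\widetilde\Theta$ hide powers of $\log d$.

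\subsection{Main results}
Given $x$, the label has distribution
\[
\big(1+\lambda f_y(\ip{\theta^\star,x})\big)\,Q(\dd y),
\]
where $Q$ is a known probability measure, $f$ is a known link, and $\lambda$ is the signal strength.

\begin{assumption}\label{as:f}
The link does not depend on $d$ and satisfies the following.
\begin{enumerate}
\item \emph{(bounded likelihood ratio)} $|f_y(s)|\le1$ and $\int f_y(s)\,Q(\dd y)=0$ for all $s$.
\item \emph{(generative exponent $k\ge3$)} $\bE[f_y(G)h_j(G)]=0$ for all $y$ and $0\le j<k$, and $\bE[f_y(G)h_k(G)]\ne0$ on a set of positive $Q$-measure.
\end{enumerate}
Moreover, $d^{-k}\le\lambda\le1$ and $\log^2d\le B\le d$.
\end{assumption}

This assumption is in force throughout. An example is a label $y\in\{\pm1\}$ with $\bE[y\mid x]=\lambda f(\ip{\theta^\star,x})$, where $|f|\le 1$ and $f$ has information exponent $k$. Decreasing $\lambda$ amounts to replacing a random fraction of the labels by noise. No monotonicity or smoothness is needed.

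\begin{definition}\label{def:learner}
A \emph{design} is a probability measure $q$ on $\bR^d$ with $\dd q/\dd\gamma\le e^B$. A \emph{learner with $M$ bits} has a state $S_t\in\{0,1\}^M$. In round $t$ it chooses a design as a function of $(t,S_{t-1})$, receives a fresh draw $x_t$ from it together with the label $y_t$, and computes $S_t$ from $(t,S_{t-1},x_t,y_t)$. Its output $\widehat\theta\in\bS^{d-1}$ is a function of $S_T$. All these maps are arbitrary and may also read a random tape. The learner has \emph{fixed design} if its designs do not depend on the state. It \emph{succeeds} if $|\ip{\widehat\theta,\theta^\star}|\ge1/2$ with probability at least $2/3$ for every $\theta^\star$.
\end{definition}

Selecting one of $e^B$ fresh Gaussian candidates by any rule gives a design. So does filtering a Gaussian stream with acceptance rate at least $e^{-B}$. Learners with $\widetilde O(d)$ bits include finite-precision SGD on $\widetilde O(d)$ parameters, with any loss, schedule, momentum or minibatch size.

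Our first result concerns SGD.

\begin{theorem}[Upper bounds]\label{thm:upper}
There is an absolute constant $C_0$ such that the minibatch SGD of Section~\ref{sec:sgd} runs in polynomial time with $C_0d$ bits, and attains $|\ip{\widehat\theta,\theta^\star}|\ge0.9$ with probability $1-o(1)$, using the following numbers of samples.
\begin{enumerate}
\item (Interactive design) $T=\widetilde O\big(\lambda^{-2}(d+(d/B)^{k/2})\big)$.
\item (Fixed design) $T=\widetilde O\big(\lambda^{-2}\,d\,(d/B)^{k/2-1}\big)$.
\end{enumerate}
\end{theorem}

The main result is the converse. It allows unlimited computation and relies on no hardness conjecture.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c=c(k)>0$ such that the following holds whenever $d\le M\le cd/\lambda$.
\begin{enumerate}
\item (Interactive design) Every successful learner with $M$ bits uses
\[
T\ge\frac{c}{\lambda^2}\Big(d+\frac dM\Big(\frac dB\Big)^{k/2}\Big).
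\]
\item (Fixed design) Every successful fixed-design learner with $M$ bits uses
\[
T\ge\frac{c}{\lambda^2\log^kd}\cdot\frac dM\cdot d\Big(\frac dB\Big)^{k/2-1}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal sample complexity]\label{cor:main}
Let $C_0d\le M\le\widetilde O(d)$ and $\lambda\le cd/M$. Among learners with $M$ bits, the optimal sample complexities are
\[
T_{\rm interactive}=\widetilde\Theta\Big(\frac{d+(d/B)^{k/2}}{\lambda^2}\Big),\qquad
T_{\rm fixed}=\widetilde\Theta\Big(\frac{B\,(d/B)^{k/2}}{\lambda^2}\Big),
\]
and SGD attains both.
\end{corollary}

For $M=O(d)$ the corollary covers every sufficiently small constant $\lambda$. It has three consequences for these learners. First, the generative exponent continues to govern interactive learning, with $d/B$ in place of the dimension. Second, selecting each input from polynomially many candidates saves only logarithmic factors; reaching $\widetilde O(d/\lambda^2)$ labels takes $\exp(\widetilde\Theta(d^{1-2/k}))$ candidates per label. Third, for $B\le d^{1-2/k}$ the total saving $B^{k/2}$ splits into a factor $B^{k/2-1}$ available without feedback and a factor $B$ that requires it. The latter is the analogue of the factor $d$ in \cite{RH26}.

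The rate $(d/B)^{k/2}$ also appears in the statistical query model, where no condition on $M$ or further condition on $\lambda$ is needed. A query consists of a design $q$ and a function $\varphi(x,y)\in[0,1]$. If $p$ is the mean of $\varphi$ when $x\sim q$, the oracle $\mathrm{VSTAT}(T)$ of \cite{FGRVX17} returns $p$ up to an error $\max\{1/T,\sqrt{p(1-p)/T}\}$.

\begin{theorem}[Statistical queries]\label{thm:sq}
Let $B\le d^{1-2/k}$ and $T\le c\lambda^{-2}(d/B)^{k/2}$. There is a valid oracle $\mathrm{VSTAT}(T)$ against which no algorithm with at most $\exp(\sqrt{d/B})$ adaptive queries succeeds.
\end{theorem}

\subsection{Related work}
\paragraph{Single-index models.} The i.i.d.\ rate $d^{k/2}$ is attained by smoothed SGD \cite{DNGL23} and partial traces \cite{DPLB24} after a label transformation; see also \cite{CWLYW}. Theorem~\ref{thm:sq} extends the statistical query bound of \cite{DPLB24} to adaptive designs, for bounded likelihood ratios. Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS25} explained the role of $\|x\|$ in these algorithms by expanding Hermite polynomials in spherical harmonics, and we use the same expansion.

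\paragraph{Control over the inputs.} Ridge bandits allow arbitrary actions in the unit ball \cite{HHK21,RHJR24,RH26}. Unrestricted queries are also known to give computational advantages for multi-index models \cite{DKKTZ24}. Cornacchia, Mikulincer and Mossel \cite{CMM25} showed that a random shift of the Gaussian mean removes the effect of the information exponent. These works do not give a tradeoff between control and samples. To our knowledge, no such tradeoff with a matching lower bound was known. Our upper bound follows the noisy power iteration of \cite{HHK21} and the exploration rule of \cite{RH26}, with the mean and the variance tuned separately.

\paragraph{Learning with bounded memory.} Dudeja and Hsu \cite{DH24} proved memory lower bounds for tensor PCA and related problems with i.i.d.\ data. Lemma~\ref{lem:progress} adapts the truncated-path and high-moment method of Raz \cite{Raz17} and Garg, Raz and Tal \cite{GRT18}. Applied directly to adaptive designs, that method loses a factor of $B$, which is the whole value of feedback. We recover this factor by partitioning each design into concentrated cells and removing the cell averages from the likelihood. The greedy partition is in the spirit of \cite{GPW17,Aus18}. Lemma~\ref{lem:gram} is an operator-norm relative of the moment bounds for functions of given Hermite rank in \cite{Taq77}.

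\subsection{Organization}
Section~\ref{sec:sgd} proves the upper bounds. Section~\ref{sec:single} states what one observation can reveal about a large set of parameters, and Section~\ref{sec:stream} derives Theorem~\ref{thm:lower} from these statements. Section~\ref{sec:discussion} discusses the assumptions. The remaining proofs are in the appendix. From now on,
\[
\kappa:=\sqrt{B/d},\qquad \iota:=\log d.
\]

\section{Analysis of the SGD update}\label{sec:sgd}
Let $\zeta(y)=\operatorname{sign}\bE[f_y(G)h_k(G)]$. At an iterate $w\in\bS^{d-1}$ with correlation $m=\ip{w,\theta^\star}$, we sample
\begin{equation}\label{eq:explore}
x=\alpha w+\sqrt{1+\epsilon}\,z,\qquad z\sim\gamma.
\end{equation}
Up to a constant factor, $\zeta(y)z$ is a stochastic gradient of $\bE\,\zeta(y)$ with respect to the mean of $x$. As $m$ is unknown, we use all shifts $\alpha$ in the set $\cR=\{\pm2^{-j}R:0\le j\le\log_2d\}$, where $1/\iota\le R\le\sqrt B/2$.

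\begin{lemma}[Drift]\label{lem:drift}
Let $\epsilon=c_f\kappa$, where $c_f\le 1/2$ is a small constant depending on the link, and let $N=d+d/(R^2\epsilon^{k-2})$. There is a function $\phi$ such that $\bE[\zeta(y)z]=\lambda\phi(\alpha m)\theta^\star$ under \eqref{eq:explore}, and
\[
\max_{\alpha\in\cR}|\phi(\alpha m)|\ge c|m|\sqrt{d/N}\qquad\text{for all }m\in[-1,1].
\]
\end{lemma}

One epoch draws independent weights $\xi_\alpha\sim\mathrm{Unif}[-1,1]$, collects $b=\lceil\lambda^{-2}N\iota^{11}\rceil$ samples for each $\alpha\in\cR$, and computes
\begin{equation}\label{eq:update}
g=\sum_{\alpha\in\cR}\frac{\xi_\alpha}{b}\sum_{i=1}^b\zeta(y_{\alpha,i})z_{\alpha,i},\qquad w\leftarrow g/\|g\|.
\end{equation}
A direct implementation uses $O(d\log d)$ bits. The next lemma includes a rounding scheme that reduces this to $O(d)$.

\begin{lemma}[Local improvement]\label{lem:epoch}
An epoch can be implemented with $\widetilde O(N/\lambda^2)$ samples and $C_0d$ bits so that the following holds. If $|m|\ge1/(\iota\sqrt d)$, then the new correlation $m'$ satisfies $|m'|\ge\min\{2|m|,0.9\}$ with probability $1-O(\iota^{-2})$.
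\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A uniform initialization has $|m|\ge1/(\iota\sqrt d)$ with probability $1-o(1)$. Hence $\lceil\log_2d\rceil$ epochs suffice.

The log density ratio of \eqref{eq:explore} with respect to $\gamma$ is
\[
\frac{\alpha^2}2+\frac d2\big(\epsilon-\log(1+\epsilon)\big)+\alpha\sqrt{1+\epsilon}\,\ip{w,z}+\frac\epsilon2(\|z\|^2-d).
\]
The first two terms total at most $B/4$. The last two exceed $B/4$ with probability at most $2e^{-cB}$. Conditioning on the log ratio being at most $B/2$ therefore gives a design. This changes the law of the run by at most $2Te^{-cB}=o(1)$ in total variation. For part 1, take $R=\sqrt B/2$, so that $N=O(d+\kappa^{-k})$.

For part 2, take $R=1/\iota$, so that $N=O(\iota^2d\kappa^{2-k})$. Always sample from $\cN(0,(1+\epsilon)I_d)$, truncated as above. The density of \eqref{eq:explore} relative to this Gaussian is at most $e$ on $\{|\ip{w,x}|\le\iota\}$, an event of probability $1-e^{-c\iota^2}$. Rejection sampling thus turns $\lceil\iota^2\rceil$ labeled samples into one labeled sample from \eqref{eq:explore}, with error $e^{-c\iota^2}$.
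\end{proof}

\section{Analysis of a single observation}\label{sec:single}
Let $\cD_u$ be the set of probability measures $\nu$ on $\bS^{d-1}$ with $\dd\nu/\dd\pi\le e^{5u}$. These are the beliefs of a learner that has $O(u)$ nats of information. An observation $(x,y)$ multiplies the likelihood of $\nu$ by $1+\lambda X_\nu(x,y)$, where
\[
X_\nu(x,y)=\int f_y(\ip{\theta,x})\,\nu(\dd\theta).
\]
The first lemma shows that $X_\nu$ is small, and that it is nearly linear in one feature map.

\begin{lemma}[Discrepancy]\label{lem:disc}
Let $B\le d^{1-2/k}$ and $u=1/\kappa$. There are $c_0>0$ and a map $\Psi$ from $\bR^d$ to a Euclidean space with the following properties.
\begin{enumerate}
\item For every unit vector $v$ and $B\le r\le c_0d/u$, we have $\|\ip{v,\Psi}\|_r\le C(\kappa r/B)^{k/2}$.
\item For every $\nu\in\cD_u$ and $y$ there is a vector $v$ with $\|v\|\le C$ such that, in the same range of $r$,
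\[
\|X_\nu(\cdot,y)-\ip{v,\Psi}\|_r\le C(\kappa r/B)^k.
\]
\end{enumerate}
Since $|X_\nu|\le1$, it follows that
\begin{equation}\label{eq:disc}
\|X_\nu(\cdot,y)\|_r\le C\min\{1,(\kappa r/B)^{k/2}\}\qquad\text{for all }r\ge B.
\end{equation}
\end{lemma}

By \eqref{eq:disc} and the change of measure \eqref{eq:change}, $X_\nu$ has second moment $O(\kappa^k)$ under every design. The interactive lower bound requires the smaller variance $\kappa^k/B$. This can fail for $X_\nu$, because a design may be aimed at $\nu$. However, the part of the likelihood responsible for the failure can be chosen independently of $\nu$, and it is small for nearly every $\theta$.

\begin{lemma}[Centering]\label{lem:center}
Let $B\le d^{1-2/k}$ and $u=1/\kappa$. For every design $q$ there are a set $A_0$ with $q(A_0)\le e^{-B}$ and a function $\bar f(\theta,x,y)\in[-1,1]$ with $\int\bar f\,\dd Q=0$ such that the following hold.
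\begin{enumerate}
\item For all $x\notin A_0$ and all $y$, $\pi\{\theta:|\bar f(\theta,x,y)|>C\kappa^{k/2}\}\le2e^{-5u}$.
\item For all $\nu\in\cD_u$ and $d^{-k}\le\beta\le cd/u$,
\[
\log\bE_{q\otimes Q}\exp\Big(\beta X_\nu-\beta\int\bar f\,\dd\nu\Big)\le C\beta^2\kappa^k/B.
\]
\end{enumerate}
\end{lemma}

A fixed design can be aimed at only a small part of the sphere. After removing that part, we can take $u$ larger by a factor of $B$.

\begin{lemma}[Fixed designs]\label{lem:fixed}
Let $\kappa^{k-2}\iota^k\le1$ and $u=\kappa d$. For every design $q$ there is a set $\cG_q\subset\bS^{d-1}$ with $\pi(\cG_q^c)\le d^{-4k}$ such that, for all $\nu\in\cD_u$ with $\nu(\cG_q)=1$ and all $d^{-k}\le\beta\le cd/u$,
\[
\log\bE_{q\otimes Q}\exp(\beta X_\nu)\le C\beta^2\kappa^k\iota^k.
\]
\end{lemma}

\section{Analysis of one-pass learners}\label{sec:stream}
Draw $\theta^\star\sim\pi$. By averaging, we may fix the random tape. Let $\bP_0$ be the law of the run when the labels are independent draws from $Q$.

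Each label has relative entropy at most $\lambda^2$ with respect to $Q$. The mutual information between $\theta^\star$ and the data is therefore at most $T\lambda^2$. By Fano's inequality and the cap bound \eqref{eq:cap}, success requires
\begin{equation}\label{eq:fano}
T\ge cd/\lambda^2.
\end{equation}
For the remaining terms of Theorem~\ref{thm:lower} we may assume $T\le d^{3k}$ and $\lambda\le1/4$.

\subsection{Progress of the state}
The next lemma allows the label distribution to depend on the current state. This will let us apply it to the centered likelihood.

\begin{lemma}[Progress]\label{lem:progress}
Let $M\ge d$, $T\le d^{3k}$, $\iota^2\le u\le M/4$ and $\ell=2M/u$. Suppose that in round $t$ and state $s$ the design is $q_{t,s}$, and the label has density $1+H_{t,s}(\theta^\star,x,y)$ with respect to $Q$, where $|H_{t,s}|\le1$. Let $\cG\subset\bS^{d-1}$, and suppose that
\begin{equation}\label{eq:hyp}
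\bE_{q_{t,s}\otimes Q}\Big(1+\int H_{t,s}\,\dd\nu\Big)^\ell\le e^{M/T}
\end{equation}
for all $t,s$ and all $\nu\in\cD_u$ with $\nu(\cG)=1$. Then there are decreasing events $\cE_t$, determined by $(\theta^\star,S_0,\dots,S_t)$, such that $\bP(\cE_T^c)\le\pi(\cG^c)+3Te^{-u}$ and
\begin{equation}\label{eq:flat}
\bE[\psi(\theta^\star,S_t)\one_{\cE_t}]\le e^{2u}\max_s\int\psi(\theta,s)\,\pi(\dd\theta)\qquad\text{for all }\psi\ge0.
\end{equation}
\end{lemma}

\begin{proof}
States of zero $\bP_0$-probability are almost surely never reached, and we ignore them. Set $\cE_{-1}=\{\theta^\star\in\cG\}$ and define recursively
\[
L_t(\theta,s)=\frac{\bP(S_t=s,\ \cE_{t-1}\mid\theta^\star=\theta)}{\bP_0(S_t=s)},\qquad
\cE_t=\cE_{t-1}\cap\{L_t(\theta^\star,S_t)\le e^{2u}\}.
\]
Then \eqref{eq:flat} is immediate. With $\bar L_t=L_t\one\{L_t\le e^{2u}\}$, the Markov property gives
\begin{equation}\label{eq:rec}
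L_{t+1}(\theta,s)=\bE_0\big[\bar L_t(\theta,S_t)\big(1+H_{t+1,S_t}(\theta,x_{t+1},y_{t+1})\big)\,\big|\,S_{t+1}=s\big].
\end{equation}
In particular $L_t\le2e^{2u}$. Fix $t\ge1$ and let $D_s=\{\theta:L_t(\theta,s)>e^{2u}\}$. Then
\begin{equation}\label{eq:kill}
\bP(\cE_{t-1}\setminus\cE_t)\le2e^{2u}\sum_s\bP_0(S_t=s)\,\pi(D_s).
\end{equation}
The states with $\pi(D_s)<e^{-3u}$ contribute at most $2e^{-u}$.

Fix any other state $s$, and let $\rho$ be the uniform distribution on $D_s$. For $j\le t$, put
\[
Z_j=\int L_j(\theta,S_j)\,\rho(\dd\theta),\qquad \bar Z_j=\int\bar L_j(\theta,S_j)\,\rho(\dd\theta).
\]
When $\bar Z_j>0$, let $\nu_j=\bar L_j(\cdot,S_j)\rho/\bar Z_j$. By \eqref{eq:rec} and Jensen's inequality,
\[
\bE_0Z_{j+1}^\ell\le\bE_0\Big[\bar Z_j^\ell\Big(1+\int H_{j+1,S_j}\,\dd\nu_j\Big)^\ell\Big].
\]
If $\bar Z_j\ge1$, then $\nu_j\in\cD_u$ and $\nu_j(\cG)=1$, so \eqref{eq:hyp} applies conditionally on $S_j$. Otherwise the integrand is at most $2^\ell$. Hence $\bE_0Z_{j+1}^\ell\le e^{M/T}\bE_0Z_j^\ell+2^\ell$. Since $Z_0\le1$, and $Z_t\ge e^{2u}$ on $\{S_t=s\}$,
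\[
\bP_0(S_t=s)\le e^{-2u\ell}e^M(1+T2^\ell)=e^{-3M}(1+T2^{2M/u})\le e^{-2M}.
\]
There are at most $2^M$ such states, so they contribute at most $2e^{2u}2^Me^{-2M}\le e^{-u}$ to \eqref{eq:kill}. Summing over $t$ finishes the proof.
\end{proof}

Combining \eqref{eq:flat} with the cap bound \eqref{eq:cap} shows that the event
\begin{equation}\label{eq:fail}
\mathcal F=\cE_T\cap\big\{|\ip{\widehat\theta,\theta^\star}|\le\sqrt{6u/d}\big\}
\quad\text{has probability at least }1-\pi(\cG^c)-o(1).
\end{equation}

\subsection{Interactive designs}
We prove part 1 of Theorem~\ref{thm:lower}. By \eqref{eq:fano} we may assume $B\le d^{1-2/k}$. Let $u=1/\kappa\in[d^{1/k},\sqrt d]$, and suppose that $T\le c'\lambda^{-2}(d/M)\kappa^{-k}$ for a small constant $c'$.

Let $\bar f_{t,s}$ be given by Lemma~\ref{lem:center} for the design $q_{t,s}$. Let $\widetilde\bP$ be the law of the run with the modified labels defined by
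\[
H_{t,s}(\theta,x,y)=\lambda\big(f_y(\ip{\theta,x})-\bar f_{t,s}(\theta,x,y)\big).
\]
The condition $\lambda M\le cd$ puts $\beta=\lambda\ell=2\lambda M/u$ in the range of Lemma~\ref{lem:center}. As $1+a\le e^a$, the logarithm of the left side of \eqref{eq:hyp} is at most
\[
C\,\frac{\lambda^2M^2}{u^2}\cdot\frac{\kappa^k}B=C\,\frac{\lambda^2M^2\kappa^k}d\le\frac MT.
\]
So Lemma~\ref{lem:progress} applies with $\cG=\bS^{d-1}$, and $\widetilde\bP(\mathcal F)=1-o(1)$.

It remains to compare $\widetilde\bP$ with the true law $\bP$. Stop both runs at the first $t$ for which $\cE_t$ fails. Given $(\theta^\star,S_{t-1},x_t)$, the $\chi^2$-divergence of the modified label from the true label is at most $2\lambda^2\int\bar f_{t,S_{t-1}}^2\dd Q$. Apply \eqref{eq:flat} at time $t-1$ to
\[
\psi(\theta,s)=(q_{t,s}\otimes Q)\{x\notin A_0,\ |\bar f_{t,s}(\theta,x,y)|>C\kappa^{k/2}\},
\]
where $A_0$ is the exceptional set of $q_{t,s}$. The $\pi$-integral of $\psi$ is at most $2e^{-5u}$. By the chain rule, the stopped laws satisfy
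\[
\mathrm{KL}(\widetilde\bP\,\|\,\bP)\le2T\lambda^2\big(C\kappa^k+2e^{-3u}+e^{-B}\big)\le Cc'.
\]
The event $\mathcal F$ is determined by the stopped run. Pinsker's inequality now gives $\bP(\mathcal F)\ge0.9$ for small $c'$. On $\mathcal F$ the correlation is at most $\sqrt6\,(Bd)^{-1/4}$, so the learner does not succeed. \qed

\subsection{Fixed designs}
We prove part 2. By \eqref{eq:fano} we may assume $\kappa^{k-2}\iota^k\le1$. Let $u=\kappa d\in[\sqrt d,d/\iota]$. The designs $q_1,\dots,q_T$ are deterministic, so the set $\cG=\bigcap_t\cG_{q_t}$ from Lemma~\ref{lem:fixed} has $\pi(\cG^c)\le d^{-k}$.

Take $H_{t,s}=\lambda f_y(\ip{\theta,x})$ and $\beta=2\lambda M/u$. The logarithm of the left side of \eqref{eq:hyp} is at most $C\lambda^2M^2\kappa^{k-2}\iota^k/d^2$. This is at most $M/T$ whenever $T\le c\,d^2\kappa^{2-k}/(\lambda^2M\iota^k)$. In that case \eqref{eq:fail} bounds the correlation by $\sqrt{6\kappa}=o(1)$ with probability $1-o(1)$. \qed

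\section{Discussion}\label{sec:discussion}
\paragraph{The two uses of the budget.} In \eqref{eq:explore}, inflating the variance by $\epsilon\asymp\sqrt{B/d}$ and shifting the mean by $R\asymp\sqrt B$ each cost $O(B)$ nats. In the bound $d/(R^2\epsilon^{k-2})$ of Lemma~\ref{lem:drift}, the first accounts for the factor $B^{k/2-1}$ and the second for the factor $B$. Only the second needs feedback. Theorem~\ref{thm:lower} shows that anisotropic covariances, mixtures and non-Gaussian filters give no further polynomial gain.

\paragraph{Necessity of a per-round budget.} A bound on the average relative entropy would define a different problem. For $B<B'\le d^{1-2/k}$, a learner could spend $B'$ nats on a fraction $B/B'$ of the rounds and ignore the others. By Theorem~\ref{thm:upper} it would need only $\widetilde O(\lambda^{-2}(B'/B)(d/B')^{k/2})$ rounds, which decreases in $B'$.

\paragraph{Dropping the condition on the signal.} Theorem~\ref{thm:lower} assumes $\lambda M\le cd$. This enters through the range $\beta\le cd/u$ in Lemmas~\ref{lem:center} and~\ref{lem:fixed}. For stronger signals we have only Theorem~\ref{thm:sq}. As in the i.i.d.\ theory, that theorem is evidence about general polynomial-time algorithms and does not rule them out. We also do not know whether the factor $d/M$ is sharp for polynomially larger memory, and we do not treat multiple passes or unbounded likelihood ratios.

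\appendix

\section{Proofs of main lemmas}

\subsection{Proof of Lemma~\ref{lem:drift}}
Let $F(s)=\int\zeta(y)f_y(s)Q(\dd y)$ and $\Gamma(a)=\bE F(a+G)$. Each derivative $\Gamma^{(j)}(a)=\sqrt{j!}\,\bE[F(a+G)h_j(G)]$ is bounded. At $a=0$ it vanishes for $j<k$ and is positive for $j=k$. Since $\bE[\zeta(y)\mid x]$ equals a constant plus $\lambda F(\ip{\theta^\star,x})$, the drift identity holds with
\[
\phi(s)=\bE[F(s+\sqrt{1+\epsilon}\,G)\,G]=\sqrt{1+\epsilon}\;\bE\,\Gamma'(s+\sqrt\epsilon\,G).
\]
Let $|s|\le s_0$ and $\epsilon\le s_0^2$ for a small constant $s_0$, and recall that $\bE|s+\sqrt\epsilon G|^j\asymp(s^2+\epsilon)^{j/2}$.

If $k$ is odd, Taylor's theorem gives $\Gamma'(a)\ge ca^{k-1}-C|a|^k$, and so $\phi(s)\ge c(s^2+\epsilon)^{(k-1)/2}$. If $k$ is even, the same argument for $\Gamma''$ gives $\phi'(s)\ge c(s^2+\epsilon)^{(k-2)/2}$, which we integrate from $-|s|$ to $|s|$. In both cases,
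\[
\max\{|\phi(s)|,|\phi(-s)|\}\ge c|s|(s^2+\epsilon)^{(k-2)/2}.
\]
If $R|m|\le s_0$, the shifts $\pm R$ give $cR|m|\epsilon^{(k-2)/2}$. Otherwise some pair $\pm\alpha\in\cR$ has $|\alpha m|\in[s_0/2,s_0]$ and gives a positive constant. Both quantities are at least $c|m|\sqrt{d/N}$. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}
Split the coordinates into $\lceil\iota^2\rceil$ nearly equal blocks. Compute the blocks of $g$ in \eqref{eq:update} one after another, with the same weights $\xi_\alpha$ and fresh samples. Accumulators with $O(\log d)$ bits per coordinate then take $o(d)$ bits. Their errors and overflow probabilities can be made smaller than any fixed power of $1/d$, and we absorb them below.

Given the weights, $g=\Lambda\theta^\star+\eta$, where $\Lambda=\lambda\sum_\alpha\xi_\alpha\phi(\alpha m)$. As $|\zeta|\le1$, the centered vector $\eta$ is $C\tau$-subgaussian, with $\tau=\sqrt{|\cR|/b}\le C\lambda/(\sqrt N\iota^5)$. So with probability $1-e^{-c\iota^2}$ we have $\|\eta\|\le C\tau\sqrt d$ and $|\ip{\eta,\theta^\star}|\le\iota\tau$.

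Condition on all weights except the one with the largest coefficient. With probability at least $1-\iota^{-2}$,
\[
|\Lambda|\ge\lambda\iota^{-2}\max_\alpha|\phi(\alpha m)|\ge c\iota^3|m|\,\tau\sqrt d\ge c\iota^2\tau.
\]
On these events,
\begin{equation}\label{eq:gain}
\frac{|\ip{g,\theta^\star}|}{\|g\|}\ge\frac{|\Lambda|-\iota\tau}{|\Lambda|+C\tau\sqrt d}\ge\min\{c\iota^3|m|,\,0.99\}.
\end{equation}

We store a finished nonzero block $v\in\bR^{d'}$ by unbiased random rounding, as in \cite{AGLTV17}. The grid size is the largest power of two not exceeding $0.01\|v\|/\sqrt{d'}$. The resulting integer vector has $\ell_1$ norm at most $201d'$, so a unary code stores it in $O(d')$ bits. The old and the new iterate together take $O(d)$ bits, with an absolute constant.

The total rounding error has norm at most $0.01\|g\|$. By Hoeffding's inequality, its component along $\theta^\star$ is at most $\iota^{3/2}\|g\|/\sqrt d$ with probability $1-2e^{-c\iota}$. Since $\iota^3|m|\ge\iota^2/\sqrt d$, the claim follows from \eqref{eq:gain}. \qed

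\subsection{Proof of Lemma~\ref{lem:disc}}
Note that $ru/d=\kappa r/B$, and that this is at least $\sqrt{r/d}$ when $r\ge B$.

\paragraph{Low degrees.} Let $Y_i$ be the vector of an $L^2(\pi)$-orthonormal basis of the spherical harmonics of degree $i$. Its dimension is $n_i\asymp d^i$. Write $x=\rho\omega$ with $\rho=\|x\|$. For $k\le j<4k$, the Funk--Hecke formula, applied to each monomial of $h_j$, gives
\[
h_j(\ip{\theta,x})=\sum_{i\le j,\ i\equiv j\ ({\rm mod}\ 2)}b_{j,i}(\rho)\,\ip{Y_i(\theta),Y_i(\omega)}.
\]
Here $b_{j,i}(\rho)$ is $\rho^i$ times a polynomial in $\rho^2$ of degree at most $(j-i)/2$. Multiplying two such expansions and averaging over $x\sim\gamma$ yields
\[
\ip{\theta,\theta'}^j=\sum_i\|b_{j,i}\|_2^2\,\ip{Y_i(\theta),Y_i(\theta')}.
\]
Squaring and averaging over $\pi\otimes\pi$ gives $\sum_i\|b_{j,i}\|_2^4\,n_i\le Cd^{-j}$. Hence $\|b_{j,i}\|_2\le Cd^{-(j+i)/4}$.

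Write $b_{j,i}=(\rho/\sqrt d)^iP(w)$ with $w=(\rho^2-d)/\sqrt{2d}$. As $d\to\infty$, the matrix $(\bE[(\rho^2/d)^iw^{a+a'}])_{0\le a,a'\le2k}$ tends to the positive definite matrix $(\bE G^{a+a'})$. So the coefficients of $P$ are at most $C\|b_{j,i}\|_2$ in absolute value. For $r=O(d)$ we have $\|w\|_r\le C\sqrt r$ and $\|\rho\|_r\le C\sqrt d$. H\"older's inequality gives
\[
\|b_{j,i}\|_r\le Cr^{(j-i)/4}d^{-(j+i)/4}.
\]
Define $\Psi(x)=(u^{i/2}b_{j,i}(\rho)Y_i(\omega))_{j,i}$. By the independence of $\rho$ and $\omega$ and by \eqref{eq:hyper}, every unit $v$ satisfies
\[
\|\ip{v,\Psi}\|_r\le C\sum_{j,i}(r/d)^{(j-i)/4}(ru/d)^{i/2}\le C(ru/d)^{k/2}.
\]
This is part 1.

Next write $f_y=\sum_{k\le j<4k}a_jh_j+g$, where $|a_j|\le1$, $\|g\|_2\le1$, and $g$ is orthogonal to all polynomials of degree below $4k$. By \eqref{eq:change} and \eqref{eq:hyper} with exponent $u$, we have $\|\int Y_i\,\dd\nu\|\le e^5u^{i/2}$. So $v=(a_ju^{-i/2}\int Y_i\,\dd\nu)_{j,i}$ has norm at most $C$, and
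\[
X_\nu(x,y)-\ip{v,\Psi(x)}=\int g(\ip{\theta,x})\,\nu(\dd\theta)=:W(x).
\]

\paragraph{High degrees.} We may assume that $r$ is an even integer. Let $\theta_1,\dots,\theta_r$ be independent draws from $\nu$, with Gram matrix $I+\Delta$. Then $\|W\|_r^r=\bE\prod_ag(\ip{\theta_a,x})$. Their joint density is at most $e^{5ur}$, so \eqref{eq:wishart} gives
\[
\bP(\|\Delta\|>\delta)\le\exp(Cur-cd\delta^2)\qquad(0<\delta\le1/2).
\]
Consequently $\min\{\|\Delta\|,1/2\}$ has $L^{2kr}$ norm at most $C\sqrt{ur/d}$. On $\{\|\Delta\|\le1/2\}$ we use Lemma~\ref{lem:gram} with $j=4k$. On the complement we use H\"older's inequality and $\|g\|_r\le Cr^{2k}$. This gives
\[
\|W\|_r\le C(ur/d)^k+Cr^{2k}\exp(Cu-cd/r).
\]
For $r\le c_0d/u$ with $c_0$ small, the last term is at most $Cd^{2k}e^{-u}$. It is dominated by the first term because $u\ge d^{1/k}$. This is part 2. \qed

\subsection{Proof of Lemma~\ref{lem:center}}
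Let $\sigma^2=\kappa^k/B$. Call a set $A$ \emph{large} if $q(A)\ge e^{-4B}$. For a large set, $q(\cdot\mid A)$ has density at most $e^{5B}$ with respect to $\gamma$. Let $\Phi=\Psi/(C_1\sigma)$ and $\mu(A)=\bE_q[\Phi\mid A]$. By Lemma~\ref{lem:disc} and \eqref{eq:change} with $r=B$, we can choose $C_1$ so that $\|\mu(A)\|^2\le B$ for every large $A$.

\paragraph{The partition.} Let $\Omega$ be the part of $\bR^d$ not yet assigned to a cell. If $q(\Omega)\le e^{-B}$, set $A_0=\Omega$ and stop. Otherwise choose a large set $A^\circ\subset\Omega$ that maximizes
\[
\|\mu(A^\circ)\|^2+\log q(A^\circ)
\]
up to an additive $1$, and put $\mu^\circ=\mu(A^\circ)$. Comparison with $\Omega$ shows that $q(A^\circ)\ge e^{-2B-1}$. Every large $A'\subset A^\circ$ satisfies
\begin{equation}\label{eq:greedy}
\|\mu(A')-\mu^\circ\|^2+2\ip{\mu^\circ,\mu(A')-\mu^\circ}\le1+\log\frac{q(A^\circ)}{q(A')}.
\end{equation}

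The function $\chi=\ip{\mu^\circ,\Phi-\mu^\circ}$ has mean zero on $A^\circ$. The new cell $A$ is the half of $A^\circ$, in $q$-measure, on which $\chi$ is largest. It exists because $q$ has no atoms. Since $q(A)\ge e^{-3B}$, the construction terminates.

By \eqref{eq:greedy}, the mean of $\chi$ on $A$ is less than $1$. Its mean on the other half then exceeds $-1$, and therefore $\chi>-1$ on $A$. Using \eqref{eq:greedy} again, we get $\|\mu(A')-\mu^\circ\|^2\le t+4$ for all $A'\subset A$ with $q(A'\mid A)\ge e^{-t}$ and $0\le t\le B$. Taking $A'$ to be a superlevel set shows that, for every unit $v$,
\begin{equation}\label{eq:cell}
q\big(\ip{v,\Phi-\mu^\circ}>\sqrt{t+4}\ \big|\ A\big)\le e^{-t}\qquad(0\le t\le B).
\end{equation}

For $x$ in a cell $A$, define $\bar f(\theta,x,y)=\bE_q[f_y(\ip{\theta,\cdot})\mid A]$. For $x\in A_0$, define $\bar f(\theta,x,y)=f_y(\ip{\theta,x})$.

\paragraph{Part 1.} For $x$ in a cell $A$ and $\nu\in\cD_u$, \eqref{eq:disc} and \eqref{eq:change} give
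\[
\Big|\int\bar f\,\dd\nu\Big|=|\bE_q[X_\nu(\cdot,y)\mid A]|\le C\kappa^{k/2}.
\]
If either set $\{\theta:\pm\bar f>C\kappa^{k/2}\}$ had measure at least $e^{-5u}$, the uniform distribution on it would contradict this bound.

\paragraph{Part 2.} The exponent vanishes on $A_0$. It therefore suffices to prove the bound for a fixed $y$ and under $q(\cdot\mid A)$ for a fixed cell $A$. Take $v$ from part 2 of Lemma~\ref{lem:disc}, and let $V=X_\nu(\cdot,y)-C_1\sigma\ip{v,\mu^\circ}$. The subtracted constant is $O(\kappa^{k/2})$, and we must bound $\bE e^{\beta(V-\bE V)}$.

By \eqref{eq:change} and Markov's inequality with $r=B$, we have $|X_\nu-\ip{v,\Psi}|\le C\kappa^k$ outside an event of probability $e^{-B}$. Also $\kappa^k\le\sigma$, because $\kappa^k\le1/d\le1/B$. Together with \eqref{eq:cell}, this gives
\begin{equation}\label{eq:body}
\bP(|V|>C_2\sigma\sqrt t)\le3e^{-t}\qquad(1\le t\le B).
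\end{equation}
For $t\ge B$, use \eqref{eq:disc} with $r=t$ and the inequality $\min\{1,a^{k/2}\}\le a$. They give $|V|\le C\kappa t/B$ with probability at least $1-e^{-t}$. Since $\beta\le cd/u=cB/\kappa$, for small $c$ we obtain $\bP(\beta|V|>t/4)\le e^{-t}$ for all $t\ge B$. Hence $\bE e^{2\beta|V|}\le2e^{B/2}$.

Let $U=V\one\{|V|\le C_2\sigma\sqrt B\}$. By \eqref{eq:body}, $U$ is $C\sigma$-subgaussian, $|\bE U|\le C\sigma$, and $|\bE V-\bE U|\le Ce^{-B}$. By Cauchy--Schwarz, $\bE e^{\beta V}\le\bE e^{\beta U}+3e^{-B/4}$. Therefore
\[
\bE e^{\beta(V-\bE V)}\le e^{C\beta e^{-B}}\big(e^{C\beta^2\sigma^2}+3e^{-B/4}e^{C\beta\sigma}\big)\le e^{C'\beta^2\sigma^2}.
\]
The last step uses $C\beta\sigma\le1+C^2\beta^2\sigma^2$, together with $\beta\le d$, $\beta^2\sigma^2\ge d^{-3k}$ and $B\ge\iota^2$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}
Let $K=\lceil e^{5u}\rceil$. Write $X_D$ for $X_\nu$ when $\nu$ is uniform on $D$. The main step is the following claim: for every partition of the sphere into sets $D_1,\dots,D_K$ of equal measure, and every even $p\le1/\kappa$,
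\begin{equation}\label{eq:claim}
\frac1K\sum_{l=1}^K\bE_{q\otimes Q}X_{D_l}^p\le(Cp\kappa)^{kp/2}.
\end{equation}

Let $r=\lceil B\rceil$. Form $r$ independent groups of vectors. For each group, choose a uniform index $l$ and then $p$ independent uniform points of $D_l$. Each of the $pr$ points has marginal law $\pi$. Let $\Theta$ be the matrix with these columns, and let $\Theta^\top\Theta=I+\Delta$. We show that
\begin{equation}\label{eq:groups}
\bP\big(\min\{\|\Delta\|,1\}>C\sqrt{pt/d}\big)\le e^{-t}\qquad(t\ge pr).
\end{equation}
We may assume $pt\le cd$. We use the decoupling identity that a matrix $A$ with zero diagonal blocks equals $4\,\bE_J[P_JAP_{J^c}]$, where $J$ is a uniformly random set of blocks and $P_J$ is the coordinate projection.

\paragraph{Entries across groups.} Fix a set $J$ of groups and a unit vector $v$, with part $v_a$ on group $a$. The vector $\Theta_{J^c}v$ is independent of $\Theta_J$. It is a sum of independent centered vectors, and the one from group $a$ is $C\|v_a\|_{\ell_1}/\sqrt d$-subgaussian. So the sum is $C\sqrt{p/d}$-subgaussian. A union bound over $J$ and over $1/4$-nets involves $e^{O(pr)}$ events. It bounds this part of $\Delta$ by $C\|\Theta\|\sqrt{pt/d}$, with failure probability at most $e^{-t}/2$.

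\paragraph{Entries within a group.} Condition on the index $l$ of the group. Multiply its points by independent $\chi_d$ radii to get independent vectors $g_1,\dots,g_p$, each with density at most $K$ with respect to $\gamma$. Let $v,v'$ be unit vectors with disjoint supports. Then $\sum_iv_ig_i$ and $\sum_iv_i'g_i$ are independent, and each has density at most $K^p\le e^{6pu}$. By Lemma~\ref{lem:pair}, their inner product is at most $C(pu+\sqrt{dt})$ with failure probability $e^{-C't}$, for any chosen constant $C'$.

All $pr$ squared radii exceed $d/2$ with probability $1-pre^{-d/16}$. A union bound over groups, supports and nets now bounds this part of $\Delta$ by $C(p\kappa+\sqrt{t/d})\le C\sqrt{pt/d}$, with failure probability at most $e^{-t}/2$. Since $\|\Theta\|^2\le1+\|\Delta\|$, the two bounds imply \eqref{eq:groups}.

\paragraph{Proof of the claim.} Fix $y$ and let $W(x)=K^{-1}\sum_lX_{D_l}(x,y)^p$. Then $\|W\|_r^r$ is the expected product of $f_y(\ip{\theta,x})$ over the $pr$ columns $\theta$ of $\Theta$. By Lemma~\ref{lem:gram}, the bound $|f_y|\le1$, and \eqref{eq:groups},
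\[
\|W\|_r^r\le2^{pr}\,\bE\big(2\min\{\|\Delta\|,1\}\big)^{kpr/2}\le(Cp\kappa)^{kpr/2}.
\]
As $\bE_qW\le e\|W\|_r$ by \eqref{eq:change}, this proves \eqref{eq:claim}.

\paragraph{The set $\cG_q$.} For each even $p\in[\iota,1/\kappa]$, take a maximal family of disjoint sets $D$ of measure $1/K$ with
\[
\|X_D\|_{L^p(q\otimes Q)}>e^{5k}(Cp\kappa)^{k/2},
\]
where $C$ is the constant in \eqref{eq:claim}. Complete the family to a partition. By \eqref{eq:claim}, its union has measure at most $e^{-5kp}\le d^{-5k}$. Let $\cG_q$ be the complement of all these unions.

By maximality, no subset of $\cG_q$ of measure $1/K$ satisfies the last display. The uniform distributions on such subsets are the extreme points of the weak$^*$ compact set of probability densities on $\cG_q$ bounded by $K$. The norm of $X_\nu$ is convex and weak$^*$ continuous on this set. Thus every $\nu$ in the statement satisfies
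\[
\|X_\nu\|_{L^p(q\otimes Q)}\le C\min\{1,(p\kappa)^{k/2}\}\le Cp\kappa\qquad\text{for all }p\ge\iota.
\]
Here the remaining values of $p$ follow by rounding up and from $|X_\nu|\le1$.

Finally, expand $\bE e^{\beta X_\nu}$ as a power series. The linear term is zero. Let $p_0=10k\iota$ and $\sigma=C(p_0\kappa)^{k/2}$. Since $\beta\le c/\kappa$ and $\kappa^{k-2}\iota^k\le1$, we have $\beta\sigma\le1$ for small $c$. The terms of degree $2\le p\le p_0$ then total at most $\beta^2\sigma^2$. A term of degree $p>p_0$ is at most $(Ce\beta\kappa)^p\le e^{-p}$, so these terms total at most $2d^{-10k}\le\beta^2\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}
Let $u=1/\kappa$ and fix a query $(q,\varphi)$. Let $p_\theta$ be its true value, and let $p_0=\bE_{q\otimes Q}\varphi$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $p_0\le1/2$. For $\nu\in\cD_u$, Cauchy--Schwarz, \eqref{eq:disc} and \eqref{eq:change} give
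\[
\Big|\int p_\theta\,\nu(\dd\theta)-p_0\Big|=\lambda\,|\bE_{q\otimes Q}[\varphi X_\nu]|\le C\lambda\kappa^{k/2}\sqrt{p_0}\le\tfrac14\sqrt{p_0/T}.
\]
Taking $\nu$ uniform on level sets, we get $|p_\theta-p_0|\le\frac14\sqrt{p_0/T}$ outside a set of measure $2e^{-5u}$. If $p_0\le1/T$, this error is at most $1/T$. Otherwise $3p_0/4\le p_\theta\le5/8$, and the error is at most $\sqrt{p_\theta(1-p_\theta)/T}$. In both cases $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever this is valid. Fix the random tape and consider the at most $e^u$ queries made when all answers are $p_0$. Outside a set of parameters of measure $2e^{-4u}$, the algorithm follows this path and returns the same vector. By \eqref{eq:cap} it does not succeed. \qed

\section{Auxiliary results}
We use four standard facts. First, for every unit vector $v$,
\begin{equation}\label{eq:cap}
\pi\{|\ip{v,\theta}|\ge t\}\le2e^{-dt^2/2}.
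\end{equation}
Second, if $P'$ and $P$ are probability measures with $\dd P'/\dd P\le e^b$, then
\begin{equation}\label{eq:change}
\|V\|_{L^r(P')}\le e^{b/r}\|V\|_{L^r(P)}.
\end{equation}
Third, a homogeneous polynomial $Y$ of degree $i$ satisfies
\begin{equation}\label{eq:hyper}
\|Y\|_{L^r(\pi)}\le r^{i/2}\|Y\|_{L^2(\pi)}\qquad(r\ge2).
\end{equation}
This follows from Gaussian hypercontractivity \cite{OD14} by factoring out the independent radius. Fourth, by \cite[Theorem 5.58]{Ver12}, the Gram matrix $I+\Delta$ of $r\le d$ independent uniform unit vectors satisfies
\begin{equation}\label{eq:wishart}
\bP(\|\Delta\|>\delta)\le2\exp(Cr-cd\delta^2)\qquad(0<\delta\le1/2).
\end{equation}

\begin{lemma}[Products of nearly independent Gaussians]\label{lem:gram}
Let $g:\bR\to\bR$ satisfy $\|g\|_2\le1$ and $\bE[g(G)h_i(G)]=0$ for all $i<j$, where $j\ge 1$. If $(G_1,\dots,G_r)\sim\cN(0,I+\Delta)$ and $\|\Delta\|\le1/2$, then
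\[
\Big|\bE\prod_{a=1}^rg(G_a)\Big|\le2^r(2\|\Delta\|)^{jr/2}.
\]
\end{lemma}
\begin{proof}
Assume $\Delta\ne0$. Let $\varphi_t$ be the density of $\cN(0,I+t\Delta)$, continued analytically to complex $|t|<1/\|\Delta\|$. Let $F(t)=\int\prod_ag(s_a)\,\varphi_t(s)\,\dd s$. If $\delta_1,\dots,\delta_r$ are the eigenvalues of $\Delta$, a Gaussian integral gives
\[
\int|\varphi_t|^2/\varphi_0=\prod_a(1-|t\delta_a|^2)^{-1/2}.
\]
By Cauchy--Schwarz, $F$ is holomorphic, and $|F(t)|\le2^r$ for $|t|\le1/(2\|\Delta\|)$.

Since $\partial_t\varphi_t=\frac12\sum_{a,b}\Delta_{ab}\partial_a\partial_b\varphi_t$, the derivative $F^{(n)}(0)$ is a linear combination of products $\prod_a\bE[g(G)h_{i_a}(G)]$ with $\sum_ai_a=2n$. These vanish if $2n<jr$. The Schwarz lemma now bounds $|F(1)|$ as claimed.
\end{proof}

\begin{lemma}[Inner products under bounded tilts]\label{lem:pair}
Let $V,V'\in\bR^d$ be independent, each with density at most $e^b$ with respect to $\gamma$, where $b\le6d$. For $1\le t\le d$, we have $|\ip{V,V'}|\le C(b+\sqrt{dt})$ with probability at least $1-4e^{-t}$.
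\end{lemma}
\begin{proof}
Let $s=\frac12\sqrt{t/d}$, and consider the Mehler kernel
\[
K_s(v,v')=(1-s^2)^{-d/2}\exp\Big(\frac{2s\ip{v,v'}-s^2(\|v\|^2+\|v'\|^2)}{2(1-s^2)}\Big).
\]
By two-function hypercontractivity \cite{OD14}, $\bE K_s(V,V')$ is at most the product of the $L^{1+s}(\gamma)$ norms of the two densities, and hence at most $e^{2sb}$. So $\log K_s(V,V')\le2sb+t$ with probability at least $1-e^{-t}$. Also $\|V\|^2+\|V'\|^2\le Cd$ with probability at least $1-e^{-t}$. On these events, $\ip{V,V'}\le2b+t/s+Csd$. The same argument applies to $-V$.
\end{proof}

\end{document}
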